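# STEINER FORESTS AND THE SPEED OF GLIVENKO–CANTELLI CONVERGENCE FOR INDEPENDENT, NON-IDENTICALLY DISTRIBUTED RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

For $n$ independent random variables with finite first moments in any separable metric space, the mean Kantorovich distance between the empirical measure and the average measure is bounded above and below, with universal constants, in terms of the shortest networks that join randomly chosen variables to independent copies of themselves. The two bounds are always within a factor $O(\log n)$ of each other, and they yield a necessary and sufficient condition for convergence. For Hölder test functions of order $0<\alpha<1$ the upper bound is exact, up to constants depending only on $\alpha$, and is evaluated explicitly. Three examples show what the bounds do and do not determine.

AMS Subj. Class.: 60B10, 60F15, 60D05

*Kantorovich metric, bounded-Lipschitz metric, rate of convergence, Steiner forest, effective resistance*

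## 1. The theorems

Throughout, $(S,d)$ is a separable metric space and $X_1,\dots,X_n$ are $S$-valued random variables with laws $P_1,\dots,P_n$. They are independent unless the contrary is stated. Put

$$\mathbb P_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \bar P_n=\frac1n\sum_{i=1}^nP_i,\qquad W(P,P')=\sup\Big\{\int f\,\mathrm d(P-P'):\|f\|_{\rm L}\le1\Big\},$$

where $\|f\|_{\rm L}$ is the Lipschitz constant. Write $\rho$ for the Prohorov metric and $\beta$ for the metric dual to $\|f\|_\infty+\|f\|_{\rm L}$. When $W$ is computed from $d\wedge1$ we have $\frac23W\le\beta\le2W$, so results for $W$ apply to $\beta$.

Wellner [21] proved that $\beta(\mathbb P_n,\bar P_n)\to0$ a.s. if $\{\bar P_n\}$ is tight. He showed that tightness is not necessary, and suggested that the true condition involves degeneracy of the $P_i$. Indeed $\bar P_n$ alone can decide neither convergence nor its speed, since $\mathbb P_n=\bar P_n$ whenever the $P_i$ are point masses. We use instead the 'average pair measure'

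$$\bar Q_n=\frac1n\sum_{i=1}^nP_i\otimes P_i .$$

A *graph* $G$ is a finite set of edges $e=\{x,x'\}\subset S$, and its length is $|G|=\sum_{e\in G}d(e)$. For pairs $z_1,\dots,z_m\in S\times S$, let $\lambda(z_1,\dots,z_m)$ be the infimum of the lengths of graphs in which the two points of each pair are connected. This is the length of the *Steiner forest* of the pairs. Define

$$L(m)=L_n(m)=\mathbf E\,\lambda(Z_1,\dots,Z_m),\qquad Z_1,Z_2,\dots\text{ i.i.d. with law }\bar Q_n .$$

The function $L$ is nondecreasing and subadditive. Below, $c$ and $C$ denote positive universal constants, which may change from line to line.

**Theorem 1.** *If $\int d(x_0,x)\,\bar P_n(\mathrm dx)<\infty$ for some $x_0\in S$, then*

$$c\max_{1\le m\le n}\frac{L(m)}{m^{1/2}}\ \le\ \sqrt n\,\mathbf E\,W(\mathbb P_n,\bar P_n)\ \le\ C\sum_{m=1}^n\frac{L(m)}{m^{3/2}} .\tag{1}$$

*The upper bound requires only pairwise independence.*

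These bounds have the form of the Sudakov and Dudley bounds for Gaussian processes, with Steiner forests in place of covering numbers. Their ratio is at most $C(1+\log n)$. It is bounded whenever $L(m)/\sqrt m$ falls off at least like a fixed power of $m$ on both sides of its maximum. In that case (1) gives the exact order.

**Corollary.** (a) *Under the hypotheses of Theorem 1,*

$$c\,\frac{L(n)}n\le\mathbf E\,W(\mathbb P_n,\bar P_n)\le C\Big(L(1)\,\frac{L(n)}n\Big)^{1/2}.$$

(b) *Let $X_1,X_2,\dots$ be independent, with no moment assumption, and compute $L_n$ from $d\wedge1$. The following are equivalent: $\beta(\mathbb P_n,\bar P_n)\to0$ a.s.; $\rho(\mathbb P_n,\bar P_n)\to0$ a.s.; $L_n(n)/n\to0$.*

The mean dispersion $L(1)=\int d\,\mathrm d\bar Q_n$ is the trivial bound on $\mathbf EW$. By (a), whatever the degeneracy, $\mathbf EW=o(L_n(1))$ if and only if $L_n(n)=o(nL_n(1))$. Thus averaging helps exactly when a shared network is much shorter than $n$ separate connections.

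For Hölder test functions no logarithm is lost. Let $W_\alpha$ and $L_\alpha$ be computed from the metric $d^\alpha$. Let $B(x,r)$ be the closed $d$-ball, and set

$$\mu_r(A)=\bar Q_n\{(x,x'):x\in A,\ d(x,x')>r\},\qquad I_\alpha=\sum_{r\in2^{\mathbb Z}}r^\alpha\int\frac{\mu_r(\mathrm dx)}{\big(n^{-1}\vee\mu_r(B(x,r))\big)^{1/2}} .$$

**Theorem 2.** *If $0<\alpha<1$ and $\int d(x_0,x)^\alpha\,\bar P_n(\mathrm dx)<\infty$, then*

$$\sqrt n\,\mathbf E\,W_\alpha(\mathbb P_n,\bar P_n)\ \asymp\ \sum_{m=1}^n\frac{L_\alpha(m)}{m^{3/2}}\ \asymp\ I_\alpha ,$$

*with constants depending only on $\alpha$.*

For identically distributed variables the study of the speed begins with Dudley [9]. Bounds through covering numbers are given in [7, 20], bounds in Euclidean space in [2, 11], bounds for Hölder classes in [17], and two-sided bounds on the line in [5]. Bobkov and Ledoux [6] obtain the worst-case rates on the cube for pairwise independent variables with differing laws. We know of no earlier two-sided estimate that covers arbitrary laws $P_i$ on an arbitrary space.

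## 2. The proofs

Write $Q=\bar Q_n$, $w=\sqrt n\,\mathbf EW(\mathbb P_n,\bar P_n)$ and $\|\nu\|=\sup\{\int f\,\mathrm d\nu:\|f\|_{\rm L}\le1\}$. Let $(X_i')$ be an independent copy of the vector $(X_i)$, and put $Y_i=(X_i,X_i')$.

For Theorem 1 we may assume that $S$ is finite. Indeed, there is a measurable $\phi:S\to S$ with finite range and $\int d(x,\phi(x))\,\mathrm d\bar P_n<\varepsilon$. Replacing $X_i$ by $\phi(X_i)$ changes $\mathbf EW$ by at most $2\varepsilon$ and $L(m)$ by at most $2m\varepsilon$. Restricting $S$ to the range of $\phi$ leaves $W$ unchanged, because Lipschitz functions extend. It at most doubles $\lambda$, as one sees by touring each tree.

A set $A$ *separates* a pair if it contains exactly one of its points; $\partial A$ is the set of pairs it separates. A *packing* is a family of weights $y_A\ge0$ such that $\sum_{A:\,z\in\partial A}y_A\le d(z)$ for every pair $z$. For any packing,

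$$\sum\{y_A:A\text{ separates some }z_j\}\le\lambda(z_1,\dots,z_m),\qquad \sum_Ay_A|\nu(A)|\le\|\nu\| .\tag{2}$$

The first inequality holds because a connecting graph has an edge in each such $\partial A$. The second holds because $\sum\pm y_A1_A$ is 1-Lipschitz for every choice of signs.

The variable $\xi=n(\mathbb P_n-\bar P_n)(A)$ has variance $\sigma^2=nQ(\partial A)/2$, and $\mathbf E\xi^4\le3\sigma^4+\sigma^2$. Hölder's inequality gives

$$\mathbf E|\xi|\ge\sigma^2(1+3\sigma^2)^{-1/2}.\tag{3}$$

Hence every nonrandom packing satisfies

$$w\ge\tfrac14\sum\{y_A\,Q(\partial A)^{1/2}:Q(\partial A)\ge1/(2n)\}.\tag{4}$$

Let $d_F(x,x')$ be the shortest-path distance when the edges of the graph $F$ are given length zero. We need two results on Steiner forests in finite metric spaces.

**(A)** [1, 13] For any $z_1,\dots,z_m$ there is a packing, carried by sets that separate some $z_j$, of total weight at least $\frac12\lambda(z_1,\dots,z_m)$.

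**(B)** [10] To each set $\mathcal Z$ of pairs one can assign a graph $F(\mathcal Z)$ connecting every pair in $\mathcal Z$, in such a way that

$$|F(\mathcal Z)|\le2\lambda(\mathcal Z),\qquad\sum_{z\in\mathcal Z}d_{F(\mathcal Z\setminus\{z\})}(z)\le3\lambda(\mathcal Z).$$

The second inequality in (B) extends to lists with repetitions, since a repeated pair contributes zero.

We also use electrical networks [18]. Let conductances $\gamma_e\ge0$ form a connected network on a finite set $V$, and let $R$ be the effective resistance, which is a metric. Let $\kappa_1$ and $\kappa_2$ be the sums of $\prod\gamma_e$ over spanning trees and over two-component spanning forests. By Kirchhoff's formula, $\kappa_1R(e)=\partial\kappa_1/\partial\gamma_e$ is the part of $\kappa_2$ that comes from forests separating the ends of $e$.

**(C)** ([15, eq. (2)]; in this form [19, eq. (5.12)]) For any $o\in V$,

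$$\frac{\kappa_2}{\kappa_1}=\sum_{e=\{u,v\}}\gamma_e\Big[\tfrac14R(e)^2+\tfrac34\big(R(u,o)-R(v,o)\big)^2\Big].$$

If $T$ is any connected graph with vertex set $V$, every two-component forest separates the ends of some edge of $T$. Therefore

$$\sum_e\gamma_eR(e)^2\le4\,\kappa_2/\kappa_1\le4\sum_{e\in T}R(e).\tag{5}$$

**Lemma 1.** *Let $\Lambda(m)=\min_F\{|F|+m\int d_F\,\mathrm dQ\}$. Then $L(m)\le\Lambda(m)\le5L(m)$. If the $X_i$ are independent, then also $L(n)\le40\sqrt n\,w$.*

**Proof.** The first inequality follows from $\lambda(Z_1,\dots,Z_m)\le|F|+\sum_jd_F(Z_j)$. For the second take $F=F(Z_1,\dots,Z_{m-1})$. By (B) and exchangeability, $\mathbf E|F|\le2L(m)$ and $m\,\mathbf Ed_F(Z_m)\le3L(m)$.

For the last assertion let $I$ be a uniform random subset of $\{1,\dots,n\}$, and take $F=F(Y_I)\cup F(Y_{I^c})$, where $Y_I=\{Y_i:i\in I\}$. Whichever of $I$ and $I^c$ omits $i$ is distributed as $I\setminus\{i\}$. Hence

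$$\mathbf E\int d_F\,\mathrm d(P_i\otimes P_i)\le\mathbf E\,d_{F(Y_{I\setminus\{i\}})}(Y_i)=2\,\mathbf E\big[1_{\{i\in I\}}\,d_{F(Y_{I\setminus\{i\}})}(Y_i)\big].$$

Summing over $i$ and using (B), we get $\Lambda(n)\le(4+6)\,\mathbf E\lambda(Y_1,\dots,Y_n)$. Now let $\epsilon_i$ be independent random signs, and apply (A) and (2) conditionally on the $Y_i$. A nonempty sum of independent signs has mean absolute value at least 1, so

$$2\sqrt n\,w\ge\mathbf E\Big\|\sum_i\epsilon_i(\delta_{X_i}-\delta_{X_i'})\Big\|\ge\tfrac12\,\mathbf E\lambda(Y_1,\dots,Y_n).\qquad\square$$

**Lemma 2.** *Let $T$ be a connected graph with vertex set $V\subset S$. There are conductances on the pairs of $V$ such that $R\le d$ on $V\times V$ and $\sum_e\gamma_ed(e)^2\le4|T|$.*

**Proof.** Maximize $\kappa_1\exp(-\sum_e\gamma_ed(e))$ over $\gamma\ge0$. The maximum is attained and positive, since $\kappa_1$ is a polynomial and each $d(e)>0$. At the maximum $R(e)\le d(e)$ for every pair $e$, with equality if $\gamma_e>0$. Now apply (5). $\square$

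In the next lemma every point of $S$ counts as a vertex, so isolated points are components of length zero. A *cluster* of $G$ is a family $\mathcal C$ of components of $G$, together with a graph $H$ on their vertices, such that the union of $H$ and the members of $\mathcal C$ is connected.

**Lemma 3.** *Every graph $G$ is contained in a graph $U$ with $|U|\le2|G|$ and the following property. For each cluster $(\mathcal C,H)$ of $G$ there is a component $K$ of $U$ such that the members of $\mathcal C$ outside $K$ have total length at most $|H|$.*

**Proof.** Give each component of $G$ a value equal to its length. The profit of a cluster $(\mathcal C,H)$ is the total value of $\mathcal C$ minus $|H|$. Choose a cluster of greatest profit, record its graph $H$, and reset the values of its members to zero. Repeat while some value is positive. Each chosen cluster has positive profit, because a single component is a cluster. So the process stops, and the recorded graphs have total length at most $|G|$. Let $U$ be their union with $G$.

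Given a cluster $(\mathcal C,H)$, let $(\mathcal C',H')$ be the first chosen cluster that shares a member with it. If there is none, all members of $\mathcal C$ have length zero and there is nothing to prove. When $(\mathcal C',H')$ was chosen, the members of $\mathcal C$ still had their original values, and $(\mathcal C\cup\mathcal C',H\cup H')$ was a competing cluster. So $\mathcal C\setminus\mathcal C'$ has total length at most $|H|$. Take for $K$ the component of $U$ containing $\mathcal C'$. $\square$

**Proof of the upper bound in Theorem 1.** Let $m_k=16^k$ for $0\le k\le\ell$, where $m_\ell\le n<16m_\ell$. Put

$$s_k=(n/m_k)^{1/2},\qquad\Sigma=\sum_{k=0}^\ell L(m_k)/m_k^{1/2}.$$

Since $L(m)\ge L(m_k)/16$ for $m_{k-1}\le m<m_k$, it is enough to prove $w\le C\Sigma$.

Let $F_k$ attain $\Lambda(m_k)$, and write $g_k=d_{F_k}$ and $g_{-1}=d$. Starting from $U_{-1}=\emptyset$, let $U_k$ be obtained from $U_{k-1}\cup F_k$ by Lemma 3. Then $s_k|U_k|\le\frac12s_{k-1}|U_{k-1}|+2s_k|F_k|$, so Lemma 1 gives

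$$\sum_ks_k|U_k|\le4\sum_ks_k|F_k|\le20\sqrt n\,\Sigma .\tag{6}$$

*Step 1: routes.* Fix a pair $z=(x,x')$ and abbreviate $g_k(z)$ to $g_k$. We claim that for $-1\le k\le\ell$ there is a chain of points from $x$ to $x'$ with these properties:

- each step is labelled as a *walk* or as a *$j$-ride* for some $0\le j\le k$;
- the two ends of a $j$-ride lie in one component of $U_j$;
- the walks have total length at most $g_k$, and the $j$-rides at most $4(g_{j-1}+g_j)$.

For $k=-1$ a single walk will do. Let $\pi$ be the chain for $k-1$. Let $\pi'$ be a chain made of edges of $F_k$ and of walks of total length $g_k$. Put $g=g_{k-1}+g_k$.

The components of $U_{k-1}\cup F_k$ visited by $\pi$ or $\pi'$, together with the walks of both chains, form a cluster. By Lemma 3 there is a component $K$ of $U_k$ such that the visited components outside $K$ have total length at most $g$.

Take these outer components in turn. In each chain, replace everything between the first and last visits to the component by one step, called a *jump*. A jump is no longer than its component. So the jumps of each chain have total length at most $g$. Moreover, every step with an end outside $K$ is now a walk or a jump.

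If $\pi'$ misses $K$, use $\pi'$ and label its jumps as $k$-rides. Otherwise let $u$ and $u'$ be the first and last points of $\pi'$ in $K$. Follow $\pi'$ from $x$ to $u$ and from $u'$ to $x'$, again labelling jumps as $k$-rides.

To get from $u$ to $u'$, go back along $\pi'$ to $x$, along $\pi$ to $x'$, and back along $\pi'$ to $u'$; then delete all points outside $K$. The remaining rides of $\pi$ keep their labels. Label every other step as a $k$-ride. Each of these replaces a stretch of walks and jumps, so their total length is at most $(g_k+g)+(g_{k-1}+g)=3g$. Adding the jumps on the two end pieces gives $4g$, and the claim is proved.

*Step 2: one network for all pairs.* Apply Lemma 2 to every component of every $U_k$, multiply the conductances at level $k$ by $s_k$, and add them all. By (6) the resulting conductances satisfy

$$\sum_e\gamma_ed(e)^2\le80\sqrt n\,\Sigma .\tag{7}$$

By Rayleigh's monotonicity principle, a $k$-ride of length $t$ has effective resistance at most $t/s_k$.

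For a pair $z$, take its chain for $k=\ell$ and add to the network a resistor of resistance $d(e)$ for each walk $e$. By the triangle inequality, the effective resistance between the points of $z$ is then at most

$$r(z)=g_\ell(z)+4\sum_{k=0}^\ell\frac{g_{k-1}(z)+g_k(z)}{s_k}.$$

Lemma 1 gives $\int g_k\,\mathrm dQ\le5L(m_k)/m_k$, and $\int g_{-1}\,\mathrm dQ=L(1)$. Hence

$$n\int r\,\mathrm dQ\le C\sqrt n\,\Sigma .\tag{8}$$

Write the unit current between the points of $z$ as $\theta_z+\omega_z$, where $\theta_z$ lives on the common network and $\omega_z$ on the added resistors. Its energy is at most $r(z)$. Therefore

$$\sum_e\theta_z(e)^2/\gamma_e\le r(z),\qquad\sum_ed(e)|\omega_z(e)|\le\big(g_\ell(z)\,r(z)\big)^{1/2}\le r(z).$$

Since $r$ is symmetric, we may arrange that both flows change sign when $z$ is reversed.

*Step 3: cancellation.* For each $e$ the variables $\theta_{Y_i}(e)$ are centred and pairwise independent. If $z=(x,x')$, then $f(x)-f(x')$ is the pairing of $\theta_z+\omega_z$ with the increments of $f$ along the edges. By Jensen's inequality and the Cauchy–Schwarz inequality,

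$$\begin{aligned}\sqrt n\,w\le\mathbf E\Big\|\sum_i(\delta_{X_i}-\delta_{X_i'})\Big\|&\le n\int r\,\mathrm dQ+\sum_ed(e)\Big(\sum_i\mathbf E\,\theta_{Y_i}(e)^2\Big)^{1/2}\\&\le n\int r\,\mathrm dQ+\Big(\sum_e\gamma_ed(e)^2\Big)^{1/2}\Big(n\int r\,\mathrm dQ\Big)^{1/2}.\end{aligned}$$

By (7) and (8), $w\le C\Sigma$. $\square$

For the lower bound we would like to apply (4) to the packings from (A). This works only if they give much of their weight to sets with $Q(\partial A)$ large. The next lemma controls the other sets.

**Lemma 4.** *Let the graph $T$ connect each of the pairs $z_1,\dots,z_N$. There are numbers $\theta_l(e)\ge0$, for $1\le l\le N$ and $e\in T$, such that*

$$\sum_l\sum_{e\in T}d(e)\,\theta_l(e)^2\le8|T|,$$

*and such that $\sum_{e\in T\cap\partial A}\theta_l(e)\ge\frac12$ whenever $A$ separates $z_l$ and no other pair of the list.*

**Proof.** We may treat the components of $T$ separately, so let $T$ be connected. Regard the pairs as additional edges. A pair that is a loop, or lies on a cycle of additional edges, cannot be separated alone. Discard all such pairs and give them $\theta_l=0$. The others form a forest.

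Give $e\in T$ the conductance $1/d(e)$, and give $z_l$ a conductance $t_l>0$. Every subset of the forest extends to a spanning tree by edges of $T$. So $\kappa_1\ge\delta\prod(1+t_l)$ for some $\delta>0$ not depending on the $t_l$. Consequently $\kappa_1^{-1}\prod t_l^{1/2}$ attains its maximum, and there $t_lR(z_l)=\frac12$ for every $l$. By (5),

$$\sum_lR(z_l)=2\sum_lt_lR(z_l)^2\le8\sum_{e\in T}R(e)\le8|T|.$$

Let $\theta_l(e)$ be the absolute value on $e$ of the unit current between the points of $z_l$. This current has energy $R(z_l)$, which gives the first assertion. Exactly half of it passes through the edge $z_l$. If $A$ separates no other pair, the other half must cross $\partial A$ through $T$. $\square$

**Proof of the lower bound in Theorem 1.** Put $q=256$, $b_i=L(q^i)/q^{i/2}$ and $b_{-1}=0$. By monotonicity and subadditivity, it suffices to bound $b_i$ by $Cw$ whenever $q^i\le n$.

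Fix $N=q^j\le n$ and draw $Z_1,\dots,Z_N$. Independently, mark each index with probability $1/q$. For $0\le i\le j$ and $m=q^i$, divide the indices into $N/m$ consecutive blocks of size $m$. To each block attach the packing given by (A), chosen as a fixed function of its pairs.

Call $A$ *private* to a block if it separates exactly one marked pair among all $N$, and that pair belongs to the block. Let $\sqrt m\,p_i$ be the expected weight that one block's packing gives to its private sets.

*Step 1: private sets have little weight.* We show that

$$\Big(\sum_{i=0}^jp_i^2\Big)^{1/2}\le16\,b_j .\tag{9}$$

Let $T$ attain $\lambda(Z_1,\dots,Z_N)$. Apply Lemma 4 to $T$ and the marked pairs, and set $\theta_l=0$ for unmarked $l$. By that lemma and the definition of a packing, the private weight of a block $\mathcal B$ is at most

$$2\sum_Ay_A\sum_{e\in T\cap\partial A}\max_{l\in\mathcal B}\theta_l(e)\le2\sum_{e\in T}d(e)\max_{l\in\mathcal B}\theta_l(e).$$

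Let $V_i$ be the total private weight of the $J_i=q^{j-i}$ blocks of size $q^i$. Let $\sigma_J(e)$ be the sum of the $J$ largest of the numbers $\theta_l(e)$. Then $V_i\le2\sum_ed(e)\sigma_{J_i}(e)$. Since $\sigma_J/J$ is nonincreasing in $J$, Hardy's inequality gives

$$\sum_i\sigma_{J_i}(e)^2/J_i\le2\sum_{J=1}^N\big(\sigma_J(e)/J\big)^2\le8\sum_l\theta_l(e)^2 .$$

By the Minkowski and Cauchy–Schwarz inequalities,

$$\Big(\sum_iV_i^2/J_i\Big)^{1/2}\le2\sqrt8\sum_{e\in T}d(e)\Big(\sum_l\theta_l(e)^2\Big)^{1/2}\le16|T|.$$

Now $\mathbf EV_i/\sqrt{J_i}=\sqrt N\,p_i$ and $\mathbf E|T|=L(N)$, so (9) follows from Jensen's inequality.

*Step 2: accounting for all the weight.* The packing of a block of size $m=q^i$ has expected total weight at least $L(m)/2$. Its sets are of three kinds.

First, $A$ may separate more than $q$ pairs of the block, which requires $m>q$. It then separates one of $m/q$ randomly selected pairs of the block with probability at least $1-e^{-1}>\frac12$. By (2), these sets have expected weight at most $2L(m/q)$.

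Second, we may have $Q(\partial A)\ge1/(2N)$. The expected weights $\mathbf Ey_A$ form a nonrandom packing. By (4), these sets have expected weight at most $6\sqrt N\,w$.

Any other set of positive weight separates between 1 and $q$ pairs of the block. Conditionally on those in the block, it separates none of the remaining pairs with probability at least $\frac12$. Independently, exactly one of the pairs it separates in the block is marked with probability at least $1/(eq)$. So it is private with probability at least $1/(6q)$, and these sets have expected weight at most $6q\sqrt m\,p_i$.

Adding the three bounds and multiplying by $2/\sqrt m$, we obtain

$$b_i\le\tfrac14b_{i-1}+12\,q^{(j-i)/2}\,w+12\,q\,p_i,\qquad0\le i\le j.\tag{10}$$

*Step 3: conclusion.* Let $i_0$ maximize $b_i$ subject to $q^i\le n$. Put $M=768q$ and $D=M^4$. If $q^{i_0+D}>n$, Lemma 1 gives $b_{i_0}\le L(n)/q^{i_0/2}\le40\,q^{D/2}w$, and we are done.

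Otherwise, for $i_0\le j\le i_0+D$ put $A_j=(\sum_{i=i_0}^jb_i^2)^{1/2}$. Take $\ell^2$ norms in (10) over $i_0\le i\le j$, and use (9) together with $b_{i_0-1}\le b_{i_0}\le A_j$. This gives

$$A_j\le\tfrac12A_j+C_1w+192\,q\,b_j,\qquad C_1=12(D+1)^{1/2}q^{D/2}.$$

Suppose that $b_{i_0}>4C_1w$. Then $A_j\le Mb_j$, and so $b_j\ge b_{i_0}/M$, for all these $j$. Hence

$$(D+1)\,b_{i_0}^2/M^2\le A_{i_0+D}^2\le M^2b_{i_0}^2,$$

which contradicts $D=M^4$. Therefore $b_{i_0}\le4C_1w$. $\square$

**Proof of the Corollary.** For (a), take $m=n$ on the left of (1), and use $L(m)\le\min(mL(1),L(n))$ on the right.

For (b), we have $L_n(1)\le1$. So by (a), $\mathbf E\beta(\mathbb P_n,\bar P_n)\to0$ if and only if $L_n(n)/n\to0$. Changing one $X_i$ changes $\beta$ by at most $2/n$. The bounded differences inequality and the Borel–Cantelli lemma therefore give $\beta-\mathbf E\beta\to0$ a.s. Finally, $\rho$ and $\beta$ are uniformly equivalent [8]. $\square$

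**Proof of Theorem 2.** Here $S$ is again a general separable space, and $r$ and $s$ denote powers of 2. In view of Theorem 1, we need only bound the middle quantity by a multiple of $I_\alpha$, and $I_\alpha$ by a multiple of the first.

*The first bound.* Call an endpoint of $Z_j$ *$r$-long* if $d(Z_j)>r$. Call it *$r$-first* if, in addition, no $r$-long endpoint of an earlier pair lies within distance $r$ of it. Let $M_r$ be the number of $r$-first endpoints of $Z_1,\dots,Z_m$.

Build a graph in stages of increasing $r$, starting below the least positive distance between endpoints. At stage $r$, successively join any two $r$-long endpoints that are within $2r$ of each other and not yet connected. After stage $r/2$, every $r$-long endpoint is connected to an $r$-first one, by induction on its index. So stage $r$ adds at most $M_r$ edges. It also connects every pair with $r<d(Z_j)\le2r$. Hence $L_\alpha(m)\le\sum_r(2r)^\alpha\,\mathbf EM_r$, where

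$$\mathbf EM_r\le2\int\sum_{j=1}^m\big(1-\mu_r(B(x,r))\big)^{j-1}\mu_r(\mathrm dx)\le2\int\min\Big(m,\frac1{\mu_r(B(x,r))}\Big)\mu_r(\mathrm dx).$$

Since $\sum_{m\le n}m^{-3/2}\min(m,1/t)\le C(n^{-1}\vee t)^{-1/2}$, the first bound follows.

*The second bound.* Fix $r$. For $s\le r$ put

$$u(x,s)=\mu_r(B(x,s)),\qquad J(r,s)=\int\big(n^{-1}\vee u(x,s)\big)^{-1/2}\mu_r(\mathrm dx).$$

Let $w_s$ be the value of $w$ for the metric $d\wedge s$. If finitely many points $x_l$ are more than $2t$ apart, the balls $B(x_l,\tau)$, $0<\tau<t$, with weight $\mathrm d\tau$, form a packing for $d\wedge2t$. Inequalities (2) and (4) hold for such packings with the same proofs. We claim that

$$J(r,s)\le\tfrac1{16}J(r,s/8)+Cw_s/s.\tag{11}$$

Split the integral defining $J(r,s)$ into three parts.

(i) The set $E=\{x:u(x,s)\le256/n\}$ contributes at most $\sqrt n\,\mu_r(E)$. Take $m=\lceil n/1024\rceil$ pairs. Count those whose first coordinate is $r$-long, lies in $E$, and is more than $s$ from every $r$-long endpoint of the other pairs. Their expected number is at least $m\mu_r(E)/2$. The balls of radii below $s/2$ around these points form a packing, and each separates a pair. By (2), $L(m)\ge sm\mu_r(E)/4$ for the metric $d\wedge s$. Theorem 1 then gives $\sqrt n\,\mu_r(E)\le Cw_s/s$.

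(ii) The points $x\notin E$ with $u(x,s/8)\le u(x,s)/256$ contribute at most $\frac1{16}J(r,s/8)$.

(iii) The remaining points satisfy $u(x,s/8)>u(x,s)/256>1/n$. Among them choose a maximal set $\{x_l\}$ with mutual distances exceeding $s/2$; it is finite. For $x\in B(x_l,s/2)$ we have $u(x,s)\ge u(x_l,s/2)$. So the remaining points contribute at most

$$\sum_lu(x_l,s/2)^{1/2}\le16\sum_lu(x_l,s/8)^{1/2}.$$

For $s/8\le\tau<s/4$ the ball $B(x_l,\tau)$ has diameter less than $r$, and hence $Q(\partial B(x_l,\tau))\ge u(x_l,s/8)>1/n$. By (4), the last sum is at most $Cw_s/s$. This proves (11).

Multiply (11) by $s^\alpha$ and iterate, using $8^\alpha/16\le\frac12$ and $J\le\sqrt n$. We get

$$r^\alpha J(r,r)\le C\sum_{k\ge0}2^{-k}(8^{-k}r)^{\alpha-1}w_{8^{-k}r},\qquad\text{whence}\qquad I_\alpha\le C\sum_ss^{\alpha-1}w_s .$$

Finally, $\sum_ss^{\alpha-1}(d\wedge s)\le C_\alpha d^\alpha$, with $C_\alpha$ depending only on $\alpha$. Adding nearly optimal test functions for the metrics $d\wedge s$, with coefficients $s^{\alpha-1}$, gives $\sum_ss^{\alpha-1}w_s\le C_\alpha\sqrt n\,\mathbf EW_\alpha(\mathbb P_n,\bar P_n)$. $\square$

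## 3. Remarks and examples

Part (b) of the Corollary contains the theorem of [21]. If $\{\bar P_n\}$ is tight, take a tree $F$ through a finite $\varepsilon$-net of a compact set of mass at least $1-\varepsilon$. It gives $L_n(n)\le|F|+4\varepsilon n$ for the metric $d\wedge1$. In the second example of [21], $L_n=0$; in the third, $L_n(n)\asymp n$.

Several of the methods have earlier sources. The comparison of sampled Steiner forests with the 'rent-or-buy' cost $\Lambda$ is due to Gupta, Kumar, Pál and Roughgarden [14]. Goel and Estrin [12] use such costs at geometrically spaced parameters for single-sink problems. Lemma 3 is a variant of the prize-collecting clustering of Bateni, Hajiaghayi and Marx [4]. The maximization in Lemma 2 is the Kiefer–Wolfowitz argument from optimal design [16]; combining it with (C) is what bounds the cost by $4|T|$. Bounding transport cost by a linear flow of small energy is familiar from [3, 6].

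Example 1 shows that the upper bound in (1) is exact on the line, and that Theorem 2 fails at $\alpha=1$. In Example 2 the two sides of (1) agree. Example 3 shows that a gap of at least $\sqrt{\log n}$ is unavoidable for bounds that use only the order of magnitude of $L$. The gap proved here is $\log n$. We leave open whether the maximum in (1) can be replaced by $(\sum_mL(m)^2/m^2)^{1/2}$, which would reduce it to $\sqrt{\log n}$.

**Example 1.** Let $S=\mathbb R$ and $h(t)=Q(\partial(-\infty,t])$. The Steiner forest is the union of the intervals spanned by the pairs, so $L(m)=\int(1-(1-h)^m)\,\mathrm dt$. The right side of (1) is therefore of order $\int\min(\sqrt h,\sqrt n\,h)\,\mathrm dt$. On the line, $W$ is the $L^1$ distance between distribution functions, so (3) gives a lower bound of the same order.

In particular, let $n=2^K-1$ and list the dyadic subintervals of $[0,1]$ of lengths $1,\frac12,\dots,2^{1-K}$. Let $X_i$ be a fair choice between the two ends of the $i$th interval. Then $h=K/(2n)$ almost everywhere on $[0,1]$, and $\sqrt n\,\mathbf EW\asymp\sqrt{K/n}$. But $I_1\asymp K/\sqrt n$, since each of $K$ scales contributes about $n^{-1/2}$. The Steiner forest sees that displacements of different sizes share one route, which the masses of balls do not.

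**Example 2.** Let $D\ge3$ and $n=k^D$. Let $X_i$ be uniform on the cube of side $\sigma\le1$ centred at the $i$th point of the grid $\{1/k,\dots,1\}^D\subset\mathbb R^D$. With constants depending on $D$,

$$L(m)\asymp\min(m\sigma,\,m^{1-1/D}),\qquad m\le n.$$

For the upper estimate, either join each pair directly or span all endpoints by one tree. For the lower estimate, put $t=\varepsilon\min(\sigma,m^{-1/D})$ with $\varepsilon$ small. On average at least half of the endpoints are farther than $t$ from all others, and (2) applies to the balls around them. Both sides of (1) are then of order $L(n)/\sqrt n$, so $\mathbf EW\asymp\min(\sigma,n^{-1/D})$.

**Example 3.** Consider i.i.d. samples from the uniform law on the unit square, and from the uniform law on $\{1,2,3,4\}^{\mathbb N}$. In the second space let $d(x,x')=2^{-k}$ when $x$ and $x'$ first differ at place $k$. In both cases $L(m)\asymp\sqrt m$, as in Example 2, so the two sides of (1) are of orders $1$ and $\log n$. For the square, $\sqrt n\,\mathbf EW\asymp\sqrt{\log n}$ by [2]. In the second space $d^2$ is also a metric, so Theorem 2 with $\alpha=\frac12$ gives $\sqrt n\,\mathbf EW\asymp\log n$.

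## References

[1] A. Agrawal, P. Klein and R. Ravi, When trees collide: an approximation algorithm for the generalized Steiner problem on networks, SIAM J. Comput. 24 (1995) 440–456.

[2] M. Ajtai, J. Komlós and G. Tusnády, On optimal matchings, Combinatorica 4 (1984) 259–264.

[3] L. Ambrosio, F. Stra and D. Trevisan, A PDE approach to a 2-dimensional matching problem, Probab. Theory Related Fields 173 (2019) 433–477.

[4] M. Bateni, M. Hajiaghayi and D. Marx, Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth, J. ACM 58 (2011), Art. 21.

[5] S. Bobkov and M. Ledoux, One-dimensional empirical measures, order statistics, and Kantorovich transport distances, Mem. Amer. Math. Soc. 261 (2019), no. 1259.

[6] S. Bobkov and M. Ledoux, A simple Fourier analytic proof of the AKT optimal matching theorem, Ann. Appl. Probab. 31 (2021) 2567–2584.

[7] E. Boissard and T. Le Gouic, On the mean speed of convergence of empirical and occupation measures in Wasserstein distance, Ann. Inst. H. Poincaré Probab. Statist. 50 (2014) 539–563.

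[8] R.M. Dudley, Distances of probability measures and random variables, Ann. Math. Statist. 39 (1968) 1563–1572.

[9] R.M. Dudley, The speed of mean Glivenko–Cantelli convergence, Ann. Math. Statist. 40 (1969) 40–50.

[10] L. Fleischer, J. Könemann, S. Leonardi and G. Schäfer, Strict cost sharing schemes for Steiner forest, SIAM J. Comput. 39 (2010) 3616–3632.

[11] N. Fournier and A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, Probab. Theory Related Fields 162 (2015) 707–738.

[12] A. Goel and D. Estrin, Simultaneous optimization for concave costs: single sink aggregation or single source buy-at-bulk, Algorithmica 43 (2005) 5–15.

[13] M.X. Goemans and D.P. Williamson, A general approximation technique for constrained forest problems, SIAM J. Comput. 24 (1995) 296–317.

[14] A. Gupta, A. Kumar, M. Pál and T. Roughgarden, Approximation via cost sharing: simpler and better approximation algorithms for network design, J. ACM 54 (2007), Art. 11.

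[15] A. Kassel and D.B. Wilson, The looping rate and sandpile density of planar graphs, Amer. Math. Monthly 123 (2016) 19–39.

[16] J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems, Canad. J. Math. 12 (1960) 363–366.

[17] B. Kloeckner, Empirical measures: regularity is a counter-curse to dimensionality, ESAIM Probab. Stat. 24 (2020) 408–434.

[18] R. Lyons and Y. Peres, Probability on Trees and Networks (Cambridge Univ. Press, Cambridge, 2016).

[19] H. Richman, F. Shokrieh and C. Wu, Counting two-forests and random cut size via potential theory, arXiv:2308.03859 (2023).

[20] J. Weed and F. Bach, Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance, Bernoulli 25 (2019) 2620–2648.

[21] J.A. Wellner, A Glivenko–Cantelli theorem for empirical measures of independent but non-identically distributed random variables, Stochastic Process. Appl. 11 (1981) 309–312.
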